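\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Hamm}{\mathrm{Hamm}_n}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\fM}{\mathfrak{M}}

\begin{document}
\title{\bf A sharp cubic error rate for dual regularized spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual regularized spectral clustering (DRSC) detects $K$ communities from $K+1$ eigenvectors of a twice regularized graph Laplacian. Under the degree-corrected stochastic block model with signal-to-noise ratio $\omega$, the bound of Qing and Wang on its Hamming error rate is of order at least $\log n/\omega$. We improve this bound without changing the algorithm. For any constant-factor approximation of K-means, the error rate is $O(\omega^{-2})$. If the edge probabilities are comparable and K-means is run to convergence, it is at most $n^{o(1)}\omega^{-3}$. Neither exponent can be improved, because the last eigenvector may localize around a single node. In particular, the worst-case threshold for exact recovery by DRSC is $\omega=n^{1/3+o(1)}$. The upper bounds hold for any fixed number of regularization steps and of additional eigenvectors, and they cover weak signals and disassortative networks.
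\end{abstract}

\noindent{\it Keywords:} Community detection; degree-corrected stochastic block model; eigenvector localization; regularized Laplacian

\section{Introduction}
Many social and biological networks consist of groups of nodes with similar patterns of connection, and community detection aims to recover these groups. The usual benchmark is the stochastic block model \citep{SBM}. Its degree-corrected version (DCSBM) gives every node its own degree parameter \citep{DCSBM}. We work under the DCSBM.

Spectral methods cluster the rows of a matrix of leading eigenvectors. With $K$ communities and $K$ eigenvectors they are well understood. \cite{RSC}, \cite{SCORE} and \cite{LR} proved polynomial error bounds, and \cite{LLV} showed that regularization restores concentration in sparse graphs. \cite{AFWZ} and \cite{Zhang} obtained sharp exponential rates in block models, and \cite{JKL} obtained an exponential rate for SCORE. The minimax rate under the DCSBM is also exponential \citep{GMZZ}.

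On some real networks it is much better to use $K+1$ eigenvectors, weighted by their eigenvalues. \cite{JKL} proposed to do so when the observed eigengap is small. The DRSC method of \cite{QW} always does so, after regularizing the Laplacian twice. Less is known about such methods, since the additional eigenvector has neither a population counterpart nor an eigengap. The main theorem of \citet[Theorem 4.9]{QW} treats it as an error term, and gives a bound of order at least $\log n/\omega$, where $\omega$ is the signal-to-noise ratio. \cite{Li} give a model-free bound for a related method with $K+1$ eigenvectors, relative to the partition of least conductance. \cite{TL} study embeddings of too large a dimension by proving that the surplus eigenvectors are delocalized in a model with independent noise. For DRSC we will see that they need not be.

In this paper we determine the worst-case exponent of the error rate of DRSC. We prove the bound $C\omega^{-2}$ for approximate K-means. When the edge probabilities are comparable and the centers are the means of their clusters, we prove the bound $n^{o(1)}\omega^{-3}$. We then construct models on which the orders $\omega^{-2}$ and $\omega^{-3}$ are attained. Thus the exponential rates above do not extend to DRSC. The main step for the cubic bound is to show that an additional eigenvector, localized or not, is nearly orthogonal to every fixed vector with bounded entries.

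Section \ref{sec2} sets up the model and Section \ref{sec3} recalls the algorithm. Section \ref{sec4} presents the results, and Section \ref{sec5} discusses their limits. The longer proofs are in the appendices.

\section{Problem setup}\label{sec2}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $'$ for the transpose. For an array $v$ with rows $v_1,\dots,v_n$, put $\av{v}=n^{-1}\sum_iv_i$ and $\|v\|_n=|v|/\sqrt n$. Products and powers of vectors are entrywise, and $[v]=\mathrm{diag}(v)$. Leading eigenvalues are those of largest magnitude.

Node $i$ has label $g_i\in\{1,\dots,K\}$. Community $\cC_k$ has $n_k$ nodes, and $Z$ is the $n\times K$ membership matrix. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means given by
\[
\Omega=[\theta]ZPZ'[\theta]\in[0,1]^{n\times n},
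\]
where $\theta_i>0$ and $P$ is symmetric, nonnegative and nonsingular. Put
\[
D_i=\sum_jA_{ij},\qquad d_i=\sum_j\Omega_{ij},\qquad d=\frac1n\sum_id_i,\qquad x_i=\frac{d_i}{d}.
\]
Then $\Omega_{ij}=(d/n)x_ix_jB_{g_ig_j}$ for a symmetric $K\times K$ matrix $B$. Let $\lambda$ be the smallest singular value of $B$. The signal-to-noise ratio is
\[
\omega=d\lambda^2 .
\]
We keep $K$ fixed, while $\theta$, $P$ and $Z$ may vary with $n$. For a constant $c_0>0$ we use two conditions.
\begin{itemize}
\item[(A)] $n_k\ge c_0n$ for all $k$, $x_i\ge c_0$ for all $i$, and either $\max_ix_i\le1/c_0$ or $d\ge\log^2n$.
\item[(B)] $c_0d/n\le\Omega_{ij}\le\min\{d/(c_0n),\,1-c_0\}$ for all $i,j$.
\end{itemize}
Condition (A) is assumed throughout, and (B) only where stated. Since $n^{-1}\sum_jB_{kg_j}x_j=1$, the entries of $B$ are at most $c_0^{-2}$ and every row has an entry of size at least $1$.

For estimated labels $\hat g$, let
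\[
\err=\min_\pi\frac1n\#\{i:\hat g_i\ne\pi(g_i)\},\qquad \Hamm=\E\,\err,
\]
where $\pi$ runs over the permutations of the labels.

\section{Methodology and algorithms}\label{sec3}
Fix integers $M\ge1$ and $K_0\ge1$. We study the following procedure of \cite{QW}, with their default regularizers. DRSC is the case $M=2$, $K_0=1$, and general $M$ gives their MRSC.

\medskip
\textbf{Step 1.} Put $L_0=A$. For $m=1,\dots,M$, let $v$ be the vector of row sums of $L_{m-1}$, let $\tau_m=\av v$, and set $L_m=[v+\tau_m]^{-1/2}L_{m-1}[v+\tau_m]^{-1/2}$. Write $L=L_M$.

\textbf{Step 2.} Form $\hat X=(\hat\lambda_1\hat\eta_1,\dots,\hat\lambda_{K+K_0}\hat\eta_{K+K_0})$ from the leading eigenvalues and orthonormal eigenvectors of $L$.

\textbf{Step 3.} Scale the rows of $\hat X$ to unit vectors $z_1,\dots,z_n$.

\textbf{Step 4.} Choose centers $\nu_1,\dots,\nu_K$ by K-means, and give each node the label of a nearest center.
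\medskip

A zero row is sent to an arbitrary unit vector, and an empty graph gets arbitrary labels. Fix $\gamma\ge1$. A solution of Step 4 is \emph{$\gamma$-approximate} if $\sum_i\min_k|z_i-\nu_k|^2$ is at most $\gamma$ times its minimum. It is \emph{stationary} if every center is the mean of its cluster. An exact minimizer has both properties. So does the result of running Lloyd's iteration to convergence from a $\gamma$-approximate solution.

\section{Theoretical Results}\label{sec4}
The constants $c,C$, and those implicit in $\asymp$, depend only on $c_0,K,K_0,M,\gamma$ and on any exponents $p,\epsilon$ under discussion. Our upper bounds are trivial for bounded $\omega$, so we take $\omega$ large. Note that $n\ge d\ge c\omega$.

Call an event \emph{likely} if its complement has probability at most $C_p\omega^{-p}$ for every $p$. For a random array $v$ indexed by the nodes, write $v=O_*(s)$ if there is a likely event $\mathcal E$ such that
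\[
\E\bigl(1_{\mathcal E}\av{x|v|^p}\bigr)\le C_ps^p\qquad\text{for all }p\ge1 .
\]
Here $|v|$ is taken row by row, and a scalar is regarded as a constant array. These bounds can be multiplied, by H\"older's inequality. They can be averaged over the nodes, with or without the weights $x_i$, by Jensen's inequality.

\subsection{Analysis of the regularized Laplacian}
Let $\hat t_0=t_0$ be the vector of ones, and define
\begin{align*}
\hat s_m&=\hat t_m\,(A\hat t_m)/d,&\hat t_{m+1}&=\hat t_m(\hat s_m+\av{\hat s_m})^{-1/2},\\
s_m&=t_m\,(\Omega t_m)/d,&t_{m+1}&=t_m(s_m+\av{s_m})^{-1/2}.
\end{align*}
Write $\hat t=\hat t_M$, $t=t_M$ and $r=\hat t/t$. Put $\psi=xt$ and $w=xt^2$, and define $\hat\psi,\hat w$ in the same way from $\hat t$. With $W=A-\Omega$ we have
\[
L=\frac{[\hat t]A[\hat t]}d=\sL+N,\qquad \sL=\frac{[\hat\psi]ZBZ'[\hat\psi]}n,\qquad N=\frac{[\hat t]W[\hat t]}d .
\]
The first lemma shows that, up to an error of order $1/d$, all rounds of regularization affect node $i$ through a linear function of its own edges.

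\begin{lem}\label{scale}
We have $t_m\le C$ and $(\Omega t_m)_i\asymp d_i$ for $m\le M$. Also $\psi\ge c$ and $w\le C$, and within each community $\psi_i$ is a $C$-Lipschitz function of $x_i$. There are deterministic $\chi_{m,i}\in[-1,1]$ such that
\[
r=1+\ell+O_*(1/d),\qquad \ell_i=\sum_{m<M}\chi_{m,i}\frac{(Wt_m)_i}{(\Omega t_m)_i},\qquad \ell=O_*(d^{-1/2}).
\]
On a likely event, $\hat t_i^2\le Cd/(D_i+d_i)$ for all $i$.
\end{lem}

\begin{lem}[Concentration]\label{noise}
On a likely event, $\|N\|\le Cd^{-1/2}$.
\end{lem}

\subsection{Main results for DRSC}
\subsubsection{Characterization of the matrix $\hat X$}
Let $\beta$ be the positive diagonal matrix with $\beta_{kk}^2=n^{-1}\sum_{i\in\cC_k}\psi_i^2$, and define $\hat\beta$ likewise from $\hat\psi$. The columns of $V=[\hat\psi]Z\hat\beta^{-1}$ span the range of $\sL$, and $V'V=nI$. Put
\[
\hat V=\sqrt n\,(\hat\eta_1,\dots,\hat\eta_K)\,O,\qquad \hat V_+=\sqrt n\,(\hat\eta_{K+1},\dots,\hat\eta_{K+K_0}),
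\]
where the orthogonal matrix $O$ minimizes $|\hat V-V|$. A common rotation does not affect K-means. We may therefore take $z_i=(z_i^-,z_i^+)$ to be the direction of $(u_i,y_i)$, where
\[
u=[\hat\psi]^{-1}L\hat V,\qquad y=[\hat\psi]^{-1}L\hat V_+ .
\]
Let $\cW=[dx]^{-1}W$, so that $\cW_{ij}=W_{ij}/d_i$.

\begin{lem}\label{rows}
On a likely event, $\|\hat V-V\|_n\le C\omega^{-1/2}$, $|\hat\lambda_{K+1}|\le Cd^{-1/2}$, and
\[
u=Zb+\xi+[\hat\psi]^{-1}R,\qquad b=B\hat\beta V'\hat V/n,\qquad \|R\|_n\le Cd^{-1/2}\omega^{-1},
\]
where $\xi=\cW[w]Z\beta^{-1}+O_*((d\omega)^{-1/2})=O_*(d^{-1/2})$. The rows of $b$ satisfy $|b_k|\asymp1$, and their directions $\mu_k=b_k/|b_k|$ satisfy $|\mu_k-\mu_l|\ge c\lambda$ for $k\ne l$.
\end{lem}

The additional eigenvectors affect the cluster means mainly through the overlap
\[
a=\max_k|\hat V_+'f_k|/n,\qquad f_k=1_{\cC_k}/\psi .
\]

\begin{lem}\label{kmeans}
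Simultaneously for all $\gamma$-approximate solutions, $\err=O_*(\omega^{-2})$. For those that are stationary, $\err\le O_*(\omega^{-3})+Ca^2\omega^{-2}$.
\end{lem}

Without degree correction, $f_k$ nearly lies in the span of $\hat V$, and $a$ is small by orthogonality. With degree correction this argument fails, and the next lemma replaces it. Write $X\prec Y$ if the event $X\le n^{\epsilon'}Y$ is likely for each fixed $\epsilon'>0$. We use this notation only when $\omega$ is at least a fixed power of $n$. In that case likely events fail with probability $O(n^{-p})$ for every $p$, and $v=O_*(s)$ implies $\max_i|v_i|\prec s$.

\begin{lem}\label{overlap}
Assume (B). Let $0<\epsilon<1/9$, $\omega\ge n^{3\epsilon}$ and $\vartheta=n^\epsilon(d^{-1}+n^{-1/3})$. Then $a^2\prec\omega^{-1}+\vartheta$.
\end{lem}

\subsubsection{Bound of the Hamming error rate}
Let $\sigma^2=n^{-1}\sum_i(x_i-\bar x_{g_i})^2$, where $\bar x_k$ is the mean of $x$ over $\cC_k$. Our main result is the following.

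\begin{thm}\label{main}
Assume (A), and let Step 4 return a $\gamma$-approximate solution.
\begin{itemize}
\item[(a)] $\Hamm\le C\omega^{-2}$.
\item[(b)] If the solution is stationary, then $\Hamm\le C(\omega^{-3}+\sigma^2\omega^{-2})$.
\item[(c)] If the solution is stationary and (B) holds, then for every $\epsilon>0$,
\[
\Hamm\le C_\epsilon\,n^\epsilon\,\omega^{-3}.
\]
In particular, all labels are recovered with probability tending to one when $\omega\ge n^{1/3+\epsilon}$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Lemma \ref{kmeans}. By Lemma \ref{scale}, $f_k$ is within $C\sigma+O_*(d^{-1/2})$ of a bounded multiple of the $k$th column of $V$, in the norm $\|\cdot\|_n$. Since $\hat V_+'\hat V=0$, Lemma \ref{rows} gives $a\le C\sigma+O_*(\omega^{-1/2})$. Lemma \ref{kmeans} now proves (b).

For (c) it suffices to obtain the factor $n^{3\epsilon}$ for $\epsilon<1/9$. If $\omega<n^{3\epsilon}$, use (a). Otherwise Lemmas \ref{kmeans} and \ref{overlap} give
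\[
\err\prec n^\epsilon(\omega^{-3}+\omega^{-2}n^{-1/3}).
\]
If $\omega\le n^{1/3+\epsilon}$, the right side is at most $2n^{2\epsilon}\omega^{-3}$. If $\omega>n^{1/3+\epsilon}$, it is at most $2n^{-1-\epsilon}$, so $\err=0$ on a likely event. The last assertion follows from Markov's inequality.
\end{proof}

For comparison, the bound of \citet[Theorem 4.9]{QW} is, in their notation,
\[
\frac4{nm_a^2}\Bigl(\sqrt{K\,err_n^2+\hat\lambda_{K+1}^2}+\frac{8K\,err_n}{\lambda_K}\Bigr)^2 .
\]
Under (A) and with the default regularizers, $nm_a^2\le K$, $err_n\ge c\sqrt{\log n/d}$ and $|\lambda_K|\asymp\lambda$. Their bound is therefore at least $c\log n/\omega$. It also requires degrees of order at least $\log n$ and positive population eigenvalues. Theorem \ref{main}(a) needs no sign condition, and for bounded $x$ it gives consistency however slowly $\omega$ grows.

\subsubsection{Sharpness of the bound}
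\begin{thm}\label{lower}
Consider DRSC. Fix an integer $J\ge0$ and $\gamma>1$. There are constants $c_0,c_1>0$ and an integer $\alpha$ with the following property. Let $n\to\infty$ through multiples of $3\alpha+1$, and let
\[
\log^2n\le\delta\le(c_1n)^{1/(J+3)}.
\]
There is a DCSBM with $K=3$ that satisfies (A), (B), $d\asymp\omega\asymp\delta$ and $\sigma^2=O(1/n)$, for which, with probability tending to one,
\begin{itemize}
\item[(a)] every stationary $\gamma$-approximate solution, including every exact K-means minimizer, misclusters at least $\delta^J$ nodes;
\item[(b)] some $\gamma$-approximate solution misclusters at least $\delta^{J+1}$ nodes.
\end{itemize}
\end{thm}

At $\delta=(c_1n)^{1/(J+3)}$ these error rates are at least $c_1\delta^{-3}$ and $c_1\delta^{-2}$. They match Theorem \ref{main}(b) and (a) up to constants, and (c) up to $n^\epsilon$. The case $J=0$ shows that exact recovery can fail until $\omega$ is of order $n^{1/3}$.

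The reason is geometric. In the example, $\hat\eta_{K+1}$ concentrates near one node. Row normalization sends the nearby nodes almost to a pole of the sphere. A pole is closest to the center of smallest norm, which belongs to the most dispersed community, whatever the true labels of those nodes are.

\section{Discussion}\label{sec5}
Always keeping an additional eigenvector costs much less than the earlier bound suggests, but the cost can be polynomial. In the example of Theorem \ref{lower} we have $\hat\lambda_{K+1}/\hat\lambda_K\to0$, so the eigengap test of \cite{JKL} would discard the harmful eigenvector.

Several questions remain. Unlike \cite{QW}, we fix $K$ and use only the default regularizers. We do not know whether (B) and the factor $n^\epsilon$ can be removed from Theorem \ref{main}(c). Because of that factor, (c) improves on (a) only when $\omega$ grows polynomially in $n$. The lower bound matches at the scales $\omega\asymp n^{1/(J+3)}$, and the worst-case error between these scales may be smaller. We have not treated DRSCORE or DRSLIM.

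\appendix
\section{Proofs of Lemmas \ref{scale}--\ref{kmeans}}
\begin{lem}\label{rules}
(i) If $v,\tilde v$ are deterministic vectors with bounded entries, then
\[
\cW v=O_*(d^{-1/2}),\qquad \cW[\tilde v]\cW v=O_*(1/d),\qquad \av{x\tilde v\,\cW v}=O_*(1/d).
\]
(ii) If $v=O_*(s)$, then $[dx]^{-1}Av$ and $\cW v$ are $O_*(s)$.
\end{lem}

\begin{proof}
(i) If $v$ is independent of row $i$ of $A$ and $p\ge2$, Rosenthal's inequality gives
\begin{equation}\label{ros}
\E|(\cW v)_i|^p\le C_pd^{-p/2}\max_j\E|v_j|^p .
\end{equation}
This proves the first bound, and hence $D_i/d_i=O_*(1)$. For the second, when $j\neq i$ the quantity $(\cW v)_j-W_{ji}v_i/d_j$ is independent of row $i$, so \eqref{ros} applies twice. The removed terms contribute at most $C(D_i+d_i)/(d\,d_i)$, and the term $j=i$ is $O_*(d^{-3/2})$. The third quantity is $\tilde v'Wv/(nd)$. Its diagonal part is $O(1/d)$ and the rest is $O_*((nd)^{-1/2})$.

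(ii) Take $s=1$. Jensen's inequality gives
\[
\sum_ix_i\Bigl|\frac{(Av)_i}{d_i}\Bigr|^p\le\frac1d\sum_{i,j}A_{ij}\Bigl(\frac{D_i}{d_i}\Bigr)^{p-1}|v_j|^p\le\sum_ix_i\frac{D_i}{d_i}\Bigl\{\Bigl(\frac{D_i}{d_i}\Bigr)^{2p-2}+|v_i|^{2p}\Bigr\}.
\]
Also $|(\Omega v)_i|/d_i\le C\av{x|v|}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scale}]
Put $\psi_m=xt_m$. Suppose that $t_m\le C$ and $\psi_m\ge c$, as is true for $m=0$. Then $(\Omega t_m)_i/d_i=n^{-1}\sum_jB_{g_ig_j}\psi_{m,j}$ is a number $q_{g_i}\asymp1$. Hence $s_{m,i}=q_{g_i}\psi_{m,i}$, $\av{s_m}\asymp1$ and
\[
\psi_{m+1,i}=\psi_{m,i}\bigl(q_{g_i}\psi_{m,i}+\av{s_m}\bigr)^{-1/2}.
\]
This is an increasing $C$-Lipschitz function of $\psi_{m,i}$, and $t_{m+1}\le Ct_m$. Since $t_1^2=1/(x+1)$, the deterministic claims follow by induction.

Next suppose that $r_m=\hat t_m/t_m$ has the stated expansion, with linear part $\ell_m$. Put $\ell'=Wt_m/\Omega t_m$. By Lemma \ref{rules} and $A=W+\Omega$, we have $[dx]^{-1}A(t_m(r_m-1))=O_*(1/d)$. Therefore
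\[
\hat s_m/s_m=1+\ell_m+\ell'+O_*(1/d),\qquad \av{\hat s_m}=\av{s_m}+O_*(1/d),
\]
and $\av{\hat s_m}\ge c$ is likely. With $\pi=s_m/(s_m+\av{s_m})\in[0,1]^n$,
\[
\varpi:=\frac{\hat s_m+\av{\hat s_m}}{s_m+\av{s_m}}=1+\pi(\ell_m+\ell')+O_*(1/d).
\]
On a likely event $\min_i\varpi_i\ge c$. If $x$ is bounded, this follows from $\av{\hat s_m}\ge c$. If $d\ge\log^2n$, Bernstein's inequality makes all the ratios $(Wt_k)_i/(\Omega t_k)_i$, $k<M$, uniformly $o(1)$. By induction, $\varpi$ and $r_m$ are then uniformly $1+o(1)$.

Taylor expansion of $r_{m+1}=r_m\varpi^{-1/2}$ now completes the induction, with $\ell_{m+1}=(1-\pi/2)\ell_m-\pi\ell'/2$. Finally, $\hat t_i^2\le C\hat t_{1,i}^2=Cd/(D_i+\av D)$. In either case of (A), it is likely that $D_i+\av D\ge cd_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
We use two results of \cite{BBK}, and follow the proof of their Proposition 4.2. Let $H$ be symmetric with independent centered entries, $\E H_{ij}^2\le1/n$ and $|H_{ij}|\le1/q$, where $2\le q\le n^{1/13}$. By their Theorem 2.5, the nonbacktracking matrix of $H$ has spectral radius less than $2$ with probability at least $1-Cn^{3-cq}$. By their Lemma 4.1, a real number $s$ with $|s|>1$ is an eigenvalue of that matrix exactly when
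\[
\mathrm{diag}\Bigl(1+\sum_k\frac{H_{ik}^2}{s^2-H_{ik}^2}\Bigr)-\Bigl(\frac{sH_{ij}}{s^2-H_{ij}^2}\Bigr)_{i,j}
\]
is singular. The displayed matrix tends to $I$ as $|s|\to\infty$. So on the above event it is positive definite at $s=\pm2$. Since $|4H_{ij}/(4-H_{ij}^2)-H_{ij}|\le H_{ij}^2/3$, diagonal dominance gives
\[
\pm H\preceq\mathrm{diag}\Bigl(2+\sum_jH_{ij}^2\Bigr).
\]
Apply this with $H_{ij}=c_0W_{ij}/\sqrt{dx_ix_j}$ for $i\ne j$, $H_{ii}=0$ and $q=\min\{\sqrt d,n^{1/13}\}$. Here $\sum_jH_{ij}^2\le(D_i+d_i)/d_i$ and $|W_{ii}|\le1$. Hence $\pm W\preceq Cd^{-1/2}\mathrm{diag}(D_i+d_i)$ on a likely event. The last claim of Lemma \ref{scale} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rows}]
We have $\beta_{kk}\asymp1$ and $\hat\beta=\beta+O_*(d^{-1/2})$. So it is likely that the $K$ nonzero singular values of $\sL=V\hat\beta B\hat\beta V'/n$ are at least $c\lambda$. Lemma \ref{noise}, Weyl's inequality and the Davis--Kahan theorem give the first two claims. They also give $L\hat V=\hat V\Lambda$ with $\|\Lambda^{-1}\|\le C/\lambda$. Since $V'\hat V/n=I+O(\omega^{-1/2})$, the rows of $b$ have norm of order one and its singular values are at least $c\lambda$. This separates the $\mu_k$.

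Put $\Gamma=b\Lambda^{-1}$. As $\sL\hat V=[\hat\psi]Zb$, we have
\[
\hat V=[\hat\psi]Z\Gamma+N\hat V\Lambda^{-1}.
\]
Multiplying by $V'/n$ shows that $\hat\beta\Gamma=I+O(\omega^{-1/2})$. Substitute the display twice into $u=Zb+[\hat\psi]^{-1}N\hat V$, and use $[\hat\psi]^{-1}N[\hat\psi]=\cW[\hat w]$. This gives the stated decomposition, with
\[
\xi=\cW[\hat w]Z\Gamma+(\cW[\hat w])^2Z\Gamma\Lambda^{-1},\qquad R=N^3\hat V\Lambda^{-2}.
\]
The bound on $R$ is immediate. Since $\hat w=w+2w\ell+O_*(1/d)$, Lemma \ref{rules} gives $\cW[\hat w]Z=\cW[w]Z+O_*(1/d)$, and then $(\cW[\hat w])^2Z=O_*(1/d)$. It remains to note that $1/(d\lambda)=(d\omega)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kmeans}]
Call node $i$ \emph{ordinary} if $r_i\ge1/2$, so that $\hat\psi_i\ge c$. The proportion of other nodes is $O_*(d^{-3})$. Over the ordinary nodes, $u_i-b_{g_i}$ has mean square $O_*(1/d)$ and $y_i$ has mean square at most $C/d$. Hence
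\[
\frac1n\sum_i|z_i-(\mu_{g_i},0)|^2=O_*(1/d),
\]
and the K-means cost is $O_*(n/d)$. As $n_k\ge c_0n$, each point $(\mu_k,0)$ has a center within distance $O_*(d^{-1/2})$. It is likely that these distances are below any fixed small multiple of $\lambda$. The centers so obtained are then distinct, and we number them accordingly. Let $\nu_k^+$ denote the last $K_0$ coordinates of $\nu_k$, and put
\[
\Upsilon=\max_k\bigl(\bigl|1-|\nu_k|^2\bigr|+|\nu_k^+|\bigr)=O_*(d^{-1/2}).
\]

Fix a small constant $c'$. Use sixth powers for $\xi$ and squares for $R$ in Markov's inequality. It shows that all but a proportion $O_*(\omega^{-3})$ of the nodes are ordinary and satisfy $|u_i-b_{g_i}|\le c'\lambda$. Take such a node, with $g_i=k$, and let $l\ne k$. The function $F(z)=|z-\nu_l|^2-|z-\nu_k|^2$ is affine. With $\varkappa=|(u_i,y_i)|$ we get
\begin{align*}
\varkappa F(z_i)&=|u_i|F(u_i/|u_i|,0)+(\varkappa-|u_i|)(|\nu_l|^2-|\nu_k|^2)+2y_i\cdot(\nu_k^+-\nu_l^+)\\
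&\ge c\lambda^2-4\Upsilon|y_i| .
\end{align*}
So the node can be misclustered only if $\Upsilon|y_i|\ge c\lambda^2$. Therefore
\begin{equation}\label{ups}
\err\le O_*(\omega^{-3})+Cd\,\Upsilon^2\omega^{-2}.
\end{equation}
This proves the first claim, for our numbering of the centers.

Now let the solution be stationary. It is likely that each cluster has at least $c_0n/2$ nodes. Since the $z_i$ are unit vectors, $1-|\nu_k|^2$ is the mean squared distance to the center in cluster $k$. This is $O_*(1/d)$. By Cauchy--Schwarz and the first claim, replacing cluster $k$ by $\cC_k$ changes $n^{-1}\sum z_i^+$ by $O_*(\omega^{-1}d^{-1/2})$. For $i\in\cC_k$,
\begin{equation}\label{zplus}
\bigl||b_k|z_i^+-y_i\bigr|\le|z_i^+|\,(|u_i-b_k|+|y_i|),
\end{equation}
and $y_i=(L\hat V_+)_i/(r_i\psi_i)$. Two more uses of Cauchy--Schwarz give
\[
\frac{|b_k|}n\sum_{i\in\cC_k}z_i^+=\frac1nf_k'L\hat V_++O_*(1/d),
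\]
where the nodes that are not ordinary are absorbed in the error. The main term has norm at most $Cad^{-1/2}$. Hence $\sqrt d\,\Upsilon\le Ca+O_*(\omega^{-1/2})$, and \eqref{ups} proves the second claim.
\end{proof}

\section{Proof of Lemma \ref{overlap}}
Throughout this appendix the hypotheses of Lemma \ref{overlap} hold, so $\vartheta\le Cn^{-2\epsilon}$. Pointwise bounds are understood to hold on likely events.

Let $H_{ij}=t_it_jW_{ij}/\sqrt d$ for $i\ne j$ and $H_{ii}=0$, and put $S_{ij}=\E H_{ij}^2$. By (B), for $i\ne j$,
\[
S_{ij}\asymp1/n,\qquad |H_{ij}|\le Cd^{-1/2},\qquad \E|H_{ij}|\le C\sqrt d/n .
\]
Also $\|H\|\le C$ and $\max_i\sum_j|H_{ij}|\le C\sqrt d$. Fix a real number $E$ with $|E|\le C$. Lemma \ref{scale} provides bounded deterministic numbers $v_{ij}$ such that
\begin{equation}\label{lin}
\max_i|Er_i^{-2}-E-\zeta_i|\prec1/d,\qquad \zeta_i=d^{-1/2}\sum_jv_{ij}H_{ij}.
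\end{equation}
For $\kappa\ge\vartheta$ put $Q=H-[E+\zeta]-\mathrm i\kappa I$ and $G=Q^{-1}$. We often use the identity $\im v'Gv=\kappa|Gv|^2$ for real $v$.

\begin{lem}\label{resolvent}
There is a deterministic $\kappa=\kappa(E)\ge\vartheta$ such that $\kappa^2\|Gf\|_n^2\prec\vartheta$, uniformly in $E$ and in deterministic real vectors $f$ with bounded entries.
\end{lem}

The diagonal $\zeta$ depends on $H$ and can be much larger than $\kappa$, so it cannot be treated as a perturbation. Step 2 below adapts the bound on the density of states in \cite{ESY}. Step 5 is a recursive moment estimate in the spirit of \cite{LS}. Removing a node from the normalization as well as from the matrix is an idea used by \cite{KW}.

\begin{proof}
For a node $i$, let $h$ be column $i$ of $H$ without its $i$th entry, and let $\E_i$ be expectation over $h$. Define $Q^i$ and $G^i=(Q^i)^{-1}$ as above, from $H$ with row and column $i$ deleted. They are independent of $h$. The corresponding minor of $Q$ is $Q^i+\Delta^i$, where $\Delta^i$ is diagonal and
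\[
|\Delta^i_{jj}|\le Cd^{-1/2}|h_j|\le C/d .
\]
Let $\tilde G$ be the inverse of this minor. Since $d\kappa\ge n^\epsilon$, we have $|\tilde Gv|\asymp|G^iv|$ for all $v$. Put $\rho=n^{-1}\im\operatorname{tr}G$.

\emph{Step 1: choice of $\kappa$.} We have $\kappa\rho=n^{-1}\operatorname{tr}\phi(H-[E+\zeta])$ with $\phi(s)=\kappa^2/(s^2+\kappa^2)$. By interlacing, passing to the minor at $i$ changes this by $O(1/n)$. The minor depends on $h$ only through $\Delta^i$, and $\phi$ is $\kappa^{-1}$-Lipschitz. So flipping one edge at $i$ changes the normalized trace for the minor by at most $C/(n\kappa d)$. The variances of these edges sum to $O(d)$. The martingale form of Rosenthal's inequality gives
\[
\|\kappa\rho-\E_i\kappa\rho\|_{L^p}\le C_pn^{-1}\bigl(1+\kappa^{-1}d^{-1/2}\bigr).
\]
Burkholder's inequality for the vertex exposure martingale then yields
\[
|\kappa\rho-\E\kappa\rho|\prec n^{-1/2}+(nd)^{-1/2}\vartheta^{-1}\le2n^{-\epsilon}\vartheta,
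\]
because $\vartheta^2\ge n^{2\epsilon}(nd)^{-1/2}$. Let $\kappa$ be the smallest number in $[\vartheta,\infty)$ with $\E\kappa\rho\ge\vartheta$. Since $\kappa\rho\ge c\kappa^2$ for $\kappa\le1$, we get
\begin{equation}\label{kappa}
\vartheta\le\kappa\le C\sqrt\vartheta,\qquad \kappa\rho\ge c\vartheta,\qquad\text{and hence}\quad\kappa\le C\rho .
\end{equation}

\emph{Step 2: the diagonal of $G$.} Interlacing gives
\[
\kappa|G^i|^2/n\asymp\kappa|\tilde G|^2/n=\rho+O(1/(n\kappa))\asymp\rho .
\]
Thus $\E_i|G^ih|^2\asymp\rho/\kappa$. The map $h\mapsto|G^ih|$ is convex and $\kappa^{-1}$-Lipschitz. By Talagrand's inequality for bounded independent coordinates, its deviation from its root mean square is $\prec\kappa^{-1}d^{-1/2}\le Cn^{-\epsilon/2}\sqrt{\rho/\kappa}$. So $|\tilde Gh|^2\asymp|G^ih|^2\asymp\rho/\kappa$. The Schur complement formula
\begin{equation}\label{schur}
-1/G_{ii}=E+\zeta_i+\mathrm i\kappa+h'\tilde Gh
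\end{equation}
now shows that $|G_{ii}|\le C/\rho$ and $\im G_{ii}\asymp\rho|G_{ii}|^2$. Averaging over $i$ gives $\av{|G_{ii}|^2}\le C$, and so $\rho\le C$. By the definition of $\kappa$, either $\kappa=\vartheta$ or $\E\kappa\rho=\vartheta$. In both cases, with $\bar\rho=\vartheta/\kappa$,
\begin{equation}\label{diag}
\rho\asymp\bar\rho,\qquad c\sqrt\vartheta\le\bar\rho\le1,\qquad |G_{ii}|\le C/\bar\rho,\qquad \av{|G_{ii}|^2}\le C .
\end{equation}
The last bound used only \eqref{kappa}, which also holds for $G^i$. Hence $n^{-1}\sum_j|G^i_{jj}|^2\le C$ as well.

\emph{Step 3: removing one node.} We restrict $f$ to the remaining nodes where needed. Put
\[
\varphi=Gf,\quad \varphi^i=G^if,\quad \cY=\bar\rho+\frac{\im f'\varphi}n,\quad \cY_i=\bar\rho+\frac{\im f'\varphi^i}n,\quad \pi_i^2=\sum_jh_j^2|\varphi^i_j|^2 .
\]
Then $|\varphi|^2\le n\cY/\kappa$ and $|\varphi^i|^2\le n\cY_i/\kappa$, so it suffices to prove $\cY\prec\bar\rho$. Note that
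\begin{equation}\label{second}
\E_i\pi_i^2=\E_i|h'\varphi^i|^2\le C\cY_i/\kappa .
\end{equation}
With $T_i=f_i-h'\tilde Gf$, block inversion gives
\[
\varphi_i=G_{ii}T_i,\qquad f'\varphi-f'\varphi^i=\varphi_iT_i-(\tilde Gf)'\Delta^i\varphi^i .
\]
Hoeffding's inequality gives $|h'\varphi^i|\prec|\varphi^i|/\sqrt d$. Also $|h'\tilde G\Delta^i\varphi^i|\le C|\varphi^i|/\sqrt d$, since $|\tilde Gh|\le C\sqrt d$. As $\cY_i\ge c\kappa$, we obtain $|T_i|\prec(n\cY_i/(d\kappa))^{1/2}$. Together with $|\Delta^i\varphi^i|\le C\pi_i/\sqrt d$, this gives
\begin{equation}\label{change}
|\cY-\cY_i|\prec\Bigl(\frac{\cY_i}{nd\kappa}\Bigr)^{1/2}(|\varphi_i|+\pi_i).
\end{equation}
Moreover $|\varphi_i|\le C|T_i|/\bar\rho$ and $\pi_i\le C|\varphi^i|/\sqrt d$. So the right side is $\prec\cY_i/(d\vartheta)\le n^{-\epsilon}\cY_i$. In particular $\cY_i\asymp\cY$ for all $i$.

Write $\fM_p=\E\cY^p$. All variables below are bounded by fixed powers of $n$, and $\cY\ge1/n$. So the complements of likely events are negligible in the expectations that follow. In nonnegative expressions we may thus exchange powers of $\cY$ and $\cY_i$ at the cost of a constant.

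\emph{Step 4: an equation for $\varphi_i$.} Put
\begin{gather*}
m_i=-\Bigl(E+\mathrm i\kappa+\sum_jS_{ij}G^i_{jj}\Bigr)^{-1},\qquad
\varepsilon_i=\zeta_i+h'G^ih-\sum_jS_{ij}G^i_{jj},\\
\Xi_i^2=|\varepsilon_i|^2+\sum_j|\Delta^i_{jj}|\,|(G^ih)_j|^2 .
\end{gather*}
The variable $m_i$ is independent of $h$, and $\im m_i\le C\bar\rho|m_i|^2$. Let $\varphi_{-i}$ be $\varphi$ without its $i$th entry. The rows of $Q\varphi=f$ other than $i$ give $\varphi_{-i}=\varphi^i-\varphi_iG^ih-G^i\Delta^i\varphi_{-i}$. Substitution into row $i$ gives the exact identity
\begin{equation}\label{ident}
\varphi_i=m_i\bigl\{f_i-h'\varphi^i+\varepsilon_i\varphi_i+(G^ih)'\Delta^i\varphi_{-i}\bigr\}.
\end{equation}
Separate the diagonal and off-diagonal entries of $G^i$, and use $\E|\Delta^i_{jj}|\le C/n$ and $\E h_j^4+\E|\Delta^i_{jj}|h_j^2\le C/(nd)$. This yields
\begin{equation}\label{Xi}
\E_i\Xi_i^2\le C\Bigl(\frac1d+\frac1{nd}\sum_j|G^i_{jj}|^2+\frac{|G^i|^2}{n^2}\Bigr)\le C\Bigl(\frac1d+\frac1{n\vartheta}\Bigr)\le Cn^{-\epsilon}\vartheta .
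\end{equation}
By \eqref{schur}, $|1/m_i-1/G_{ii}|\le\Xi_i+C\bar\rho/(d\kappa)$. With \eqref{diag}, this implies
\[
|m_i|^2\le2|G_{ii}|^2+C|m_i|^2\bigl(\Xi_i^2/\vartheta+n^{-2\epsilon}\bigr).
\]
Multiply by $\cY_i^p$, take expectations and average over $i$. By \eqref{Xi} the last term is absorbed on the left. Hence, for every real $p\ge0$,
\begin{equation}\label{m}
\E\av{\cY_i^p|m_i|^2}\le C\fM_p .
\end{equation}

\emph{Step 5: moments.} Let $p\ge1$. Insert \eqref{ident} into
\[
\fM_{p+1}=\bar\rho\,\fM_p+\E\bigl(\cY^p\im\av{f\varphi}\bigr).
\]
By \eqref{m}, the first term of \eqref{ident} contributes at most $C\bar\rho\,\fM_p$.

The last two terms are at most $C|m_i|\Xi_i(|\varphi_i|^2+\sum_j|\Delta^i_{jj}||\varphi_j|^2)^{1/2}$ in absolute value. We have $\sum_i|\Delta^i_{jj}|\le C$ for each $j$. By Cauchy--Schwarz, \eqref{Xi} and \eqref{m}, these terms contribute at most
\[
C(\vartheta\fM_p)^{1/2}(\fM_{p+1}/\kappa)^{1/2}=C(\bar\rho\,\fM_p\fM_{p+1})^{1/2}.
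\]

For the remaining term, $\E(\cY_i^pm_if_ih'\varphi^i)=0$. So we may replace $\cY^p$ by $\cY^p-\cY_i^p$. By \eqref{change}, and then by Cauchy--Schwarz with \eqref{second} and \eqref{m}, its contribution is at most
\[
\frac{Cn^\epsilon}{\sqrt{nd\kappa}}\E\Bigl(\cY^{p-1/2}\av{|m_i|\,|h'\varphi^i|\,(|\varphi_i|+\pi_i)}\Bigr)
\le\frac{Cn^\epsilon\fM_{p+1/2}}{\sqrt{nd\kappa^3}}
\le\frac{Cn^\epsilon\fM_{p+1}}{\sqrt{nd\kappa^3\bar\rho}} .
\]
This is $o(\fM_{p+1})$, since $\kappa^3\bar\rho\ge\vartheta^3\ge n^{3\epsilon-1}$.

Altogether $\fM_{p+1}\le C\bar\rho\,\fM_p$. H\"older's inequality gives $\fM_{p+1}\le C\bar\rho^{\,p+1}$. As $p$ is arbitrary, $\cY\prec\bar\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{overlap}]
Put $\mathcal N=\sqrt d\,N$. Then $\|\mathcal N\|\le C$ and $\|\mathcal N-[r]H[r]\|\le Cn^{-1/2}$. Let $\Pi_{\mathcal I}$ be the spectral projection of $\mathcal N$ onto an interval $\mathcal I$. We claim that, for each bounded deterministic $f$,
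\begin{equation}\label{window}
\sup_{|\mathcal I|\le\vartheta}\|\Pi_{\mathcal I}f\|_n^2\prec\vartheta .
\end{equation}
By a union bound it suffices to treat $\mathcal I=[E,E+\vartheta]$ with $E\in\vartheta\mathbb Z$ and $|E|\le C$. If $v$ is a real unit vector in the range of $\Pi_{\mathcal I}$, then $|Q[r]v|\le C\kappa$ by \eqref{lin}. Lemma \ref{resolvent} gives
\[
|f'[r]v|=|(Gf)'Q[r]v|\prec\sqrt{n\vartheta}.
\]
Since $\max_i|r_i-1|\prec d^{-1/2}\le\sqrt\vartheta$, this proves \eqref{window}. For the same reason, \eqref{window} also holds for the columns of $V$.

Let $\eta$ be one of the additional unit eigenvectors, with eigenvalue $E/\sqrt d$. Assume $E\ge0$; otherwise change the signs of $L$, $\sL$ and $\mathcal N$. The vector
\[
q=(E-\mathcal N)\eta=\sqrt d\,\sL\eta
\]
lies in the span of $V$, so $|\eta'q|\le C\omega^{-1/2}|q|$ by Lemma \ref{rows}. As $\sL$ has rank $K$, at most $2K+K_0$ eigenvalues of $\mathcal N$ exceed $E$. Thus $\Pi=\Pi_{[E-\vartheta,\infty)}$ satisfies $\|\Pi f_k\|_n\prec\sqrt\vartheta$ and $|\Pi q|\prec\sqrt\vartheta|q|$.

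On the range of $I-\Pi$ we have $\vartheta\preceq E-\mathcal N\preceq C$. Put $\eta_-=(I-\Pi)\eta$ and $U=\eta_-'(E-\mathcal N)\eta_-$. Then
\[
c|q|^2\le c'|(I-\Pi)q|^2\le U=\eta'q-\eta'\Pi q\prec(\omega^{-1/2}+\sqrt\vartheta)\,|q| .
\]
It follows that $U\prec\omega^{-1}+\vartheta$. Finally, cut the spectrum below $E-\vartheta$ into intervals of length $\vartheta$. Cauchy--Schwarz and \eqref{window} give
\[
\frac{(\eta_-'f_k)^2}n\prec U\sum_{1\le j\le C/\vartheta}\frac{\vartheta}{j\vartheta}\prec\omega^{-1}+\vartheta .
\]
Together with the bound on $\Pi f_k$, this proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{lower}}
Eigenvectors that decay over the spheres around a node of large degree are familiar for adjacency matrices \citep{ADK}. To produce one under the default regularizers, we add a small dense community that makes $\tau_1$ and $\tau_2$ large.

\emph{Step 1: the model.} Let $n_3=n/(3\alpha+1)$, $n_1=\alpha n_3$, $n_2=2n_1$ and
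\[
P=\frac\delta{n_1}\begin{pmatrix}2&1&1\\1&3/2&1\\1&1&\alpha^4\end{pmatrix}.
\]
Take $\theta_o=\alpha$ for one node $o\in\cC_2$, and $\theta_i=1$ otherwise. For fixed large $\alpha$, this model has the properties listed in the theorem. The expected numbers of neighbors in the three communities are asymptotically $\delta(2,2,1/\alpha)$ for a node of $\cC_1$, and $\delta(1,3,1/\alpha)$ for a node of $\cC_2\setminus\{o\}$.

We choose $\alpha$ large and then $c_1$ small. In this proof, $c$, $C$ and $\asymp$ depend only on $J$, while $O(\cdot)$ and $o(\cdot)$ may depend on $\alpha$. We write $\varsigma$ for any quantity of size $O(\sqrt{c_1})+o(1)$. All statements hold with probability tending to one.

Let $\cC=\cC_1\cup\cC_2$. We have $d\asymp\alpha^2\delta$, and the recursion for $t_m$ gives the following orders. The last column uses $\av{s_1}\asymp1/\alpha$.
\[
\begin{array}{c|cccc}
&x&t_1^2&s_1&t^2\\\hline
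\cC\setminus\{o\}&\alpha^{-2}&1&\alpha^{-2}&\alpha\\
o&\alpha^{-1}&1&\alpha^{-1}&\alpha\\
\cC_3&\alpha&\alpha^{-1}&1&\alpha^{-1}
\end{array}
\]
The values of $t$ on $\cC_1$ and $\cC_2\setminus\{o\}$ have ratio $1+o(1)$. By the proof of Lemma \ref{scale}, $r=1+o(1)$ uniformly.

From now on multiply $L$, $\sL$ and $N$ by $\alpha$, leaving $u$, $y$ and $z$ unchanged. The nonzero entries of $L$ then have order $1/\delta$ within $\cC$, order $1/(\alpha\delta)$ between $\cC$ and $\cC_3$, and order $1/(\alpha^2\delta)$ within $\cC_3$. The entries of $\sL$ are $O(1/n)$. Its three nonzero eigenvalues are at least $c$, because $P\succeq c(\delta/n_1)\mathrm{diag}(1,1,\alpha^4)$.

Put $h=Le_o$, $L^\circ=L-e_oh'-he_o'$ and $N^\circ=L^\circ-\sL$. Then $|h|\asymp\sqrt{\alpha/\delta}$. A centered adjacency matrix whose expected degrees are at most $\bar d$ has norm at most $C(\sqrt{\bar d}+\sqrt{\log n})$ with probability tending to one \citep{BvH}. Apply this to the three blocks just described, with $o$ removed. It gives $\|N^\circ\|\le C\delta^{-1/2}$.

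\emph{Step 2: the fourth eigenvector.} Let $\cS$ be the ball of radius $J+2$ around $o$ in the graph. Then $|\cS|/n=O(c_1/\delta)$. For $v$ supported in $\cS$, it follows that
\begin{equation}\label{local}
|\sL v|\le\varsigma\delta^{-1/2}|v|,\qquad |L^\circ v|\le C\delta^{-1/2}|v| .
\end{equation}
The test vector $e_o+h/|h|$ shows that $L$ has an eigenvalue within $C\delta^{-1/2}$ of $|h|$. Also $\|N\|\le|h|+C\delta^{-1/2}$. So the fourth eigenpair $(\hat\lambda,\eta)$ satisfies $|\hat\lambda|\asymp\sqrt{\alpha/\delta}$.

Let $\bar V=V/\sqrt n$. We have $|N\bar V|\le\sqrt3\|N^\circ\|+O(n^{-1/2})\le C\delta^{-1/2}$. The matrix $[\hat t]\bar V$ is within $o(1)$ of a deterministic matrix $V_0$ with entries $O(n^{-1/2})$. By Bernstein's inequality, the rows of $WV_0/\delta$ are $O(\sqrt{\log n/(n\delta)})$. Hence the rows of $N\bar V$ in $\cS$ have total norm $o(\delta^{-1/2})$. Since $\bar V'(\hat\lambda-\sL)\eta=\bar V'N\eta$ and $\hat\lambda=o(1)$,
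\begin{equation}\label{force}
|\bar V'\eta|+|\sL\eta|\le C|\bar V'N\eta|\le\bigl(C|\eta_{\cS^c}|+o(1)\bigr)\delta^{-1/2}.
\end{equation}

Define $h_0=e_o$, $h_j=(L^\circ)^{j-1}h/\hat\lambda^j$ for $j\ge1$, and $\zeta_j=\eta-\eta_o(h_0+\dots+h_j)$. The vector $h_j$ is supported within distance $j$ of $o$. The eigenvalue equation gives $\hat\lambda\zeta_{j+1}=L^\circ\zeta_j$ for $j\ge0$. For $j\le J+2$ we have $|\eta_{\cS^c}|\le|\zeta_j|$. So \eqref{local} and \eqref{force} yield $|\zeta_{j+1}|\le C\alpha^{-1/2}|\zeta_j|+\varsigma$. Therefore
\begin{equation}\label{decay}
|\zeta_j|\le C\alpha^{-j/2}\quad(j\le J+2),\qquad |\eta_{\cS^c}|\le\frac C\alpha,\qquad |\bar V'\eta|\le\frac C{\alpha\sqrt\delta}.
\end{equation}
The case $j=1$ shows that $|\eta_o|\ge c$.

\emph{Step 3: nodes near a pole.} For $1\le j\le J+1$, let $\mathcal T_j$ consist of the nodes at distance exactly $j$ from $o$ that are joined to $o$ by a path of length $j$ inside $\cC_2$. Exposing the spheres one at a time and using Chernoff's bound gives $|\mathcal T_j|\ge\alpha\delta^j$. On $\mathcal T_j$ the vectors $h_0,\dots,h_{j-1}$ vanish. There the entries of $h_j$ have a common sign and size at least $c(\alpha\delta)^{-j/2}$. By \eqref{decay}, $\zeta_j$ can cancel half of $\eta_oh_j$ on at most $C\delta^j$ of these nodes.

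Thus, for $0\le j\le J+1$, there is a set $\mathcal U_j\subset\cC_2$ of at least $\delta^j$ nodes on which $\eta$ has a common sign and size at least $c(\alpha\delta)^{-j/2}$. Here $\mathcal U_0=\{o\}$.

The matrix $L$ is nonnegative with row sums $O(1)$. So for fixed $p$, the rows of $L^p\bar V$ are $O(n^{-1/2})$. The part of $L^p\bar V$ outside the leading three-dimensional eigenspace has norm $O(\delta^{-p/2})$. The part inside equals $\hat V/\sqrt n$ times a matrix whose inverse is $O(1)$. Hence the rows of $L\hat V/\sqrt n$ are $O(n^{-1/2}+\delta^{-p/2})$. Take $p=J+4$ and divide by $|\hat\lambda\eta_i|$ to get
\begin{equation}\label{pole}
|z_i^-|\le\varsigma/\delta\quad(i\in\mathcal U_J),\qquad |z_i^-|\le\varsigma/\sqrt\delta\quad(i\in\mathcal U_{J+1}).
\end{equation}

\emph{Step 4: the centers.} Consider a stationary $\gamma$-approximate solution, numbered as in the proof of Lemma \ref{kmeans}. This numbering attains the minimum in $\err$, and $\err=o(1/\delta)$. So $\nu_k$ is within $o(1/\delta)$ of the mean of $z$ over $\cC_k$.

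For $i\in\cC_k$ with $k\in\{1,2\}$, put $\tilde u_i=(u_i-b_k)/|b_k|$ and $\tilde y_i=y_i/|b_k|$. Let $A_i(l)$ be the number of neighbors of $i$ in $\cC_l$. By Lemma \ref{rows}, up to an error of root mean square $o(\delta^{-1/2})$,
\begin{equation}\label{counts}
\tilde u_i=\frac{\Psi_i-\E\Psi_i}{|\E\Psi_i|},\qquad \Psi_i=\bigl(A_i(1),\,A_i(2)/\sqrt2,\,\iota A_i(3)\bigr),
\end{equation}
for a deterministic $\iota\asymp\alpha^{-1/2}$. Two rows of $A$ share only one variable. By Chebyshev's inequality, the empirical first and second moments of the linear statistics $\sqrt\delta\,\ell_i$ and $(\Psi_i-\E\Psi_i)/\sqrt\delta$ are thus within $o(1)$ of their expectations. In particular, $\tilde u$ and $r-1$ have root mean square at most $C\delta^{-1/2}$ over $\cC$.

On $\cC_k\setminus\{o\}$ we have $|b_k|\asymp\alpha^{1/2}$ and $\psi_i\asymp\alpha^{-3/2}$. Hence $\tilde y_i=\varkappa_k\sqrt n\,\hat\lambda\eta_i/r_i$ there, with $\varkappa_k\asymp1$. By \eqref{decay}, $\tilde y$ has root mean square at most $C(\alpha\delta)^{-1/2}$ over $\cC\setminus\cS$. The same bound holds for $z^+$ over all of $\cC$. Indeed $|\cS|/n\le\varsigma/\delta$, and $|z_i^+|\le2|\tilde y_i|$ except on the $o(n/\delta)$ nodes with $|\tilde u_i|>1/2$.

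By \eqref{zplus} and Cauchy--Schwarz, $n^{-1}\sum_{\cC_k}z_i^+$ is therefore within $C/(\sqrt\alpha\,\delta)$ of
\[
\frac1n\sum_{\cC_k\setminus\cS}r_i^2\tilde y_i=\frac{\varkappa_k\hat\lambda}{\sqrt n}\sum_{\cC_k\setminus\cS}r_i\eta_i .
\]
The right side is at most $C|\hat\lambda|(|\bar V'\eta|+\varsigma\delta^{-1/2})$ in absolute value. By \eqref{decay},
\begin{equation}\label{nuplus}
|\nu_1^+|+|\nu_2^+|\le C/(\sqrt\alpha\,\delta).
\end{equation}

Next, $1-|\nu_k|^2$ is the empirical variance of $z$ over $\cC_k$, up to $o(1/\delta)$. Let $\Pi_k$ be the projection orthogonal to $\mu_k$. Then
\[
|z_i-(\mu_k+\Pi_k\tilde u_i,0)|\le C|z_i^+|+C\min\{|\tilde u_i|,|\tilde u_i|^2\}.
\]
The last term has root mean square $o(\delta^{-1/2})$ by Lemma \ref{rows}. Suppose that $A_i(1)$ and $A_i(2)$ have means asymptotic to $p_1\delta$ and $p_2\delta$. Computing the variance of $\Pi_k\tilde u_i$ from \eqref{counts} gives
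\[
\Bigl|\delta(1-|\nu_k|^2)-\frac{2p_1p_2(p_1+p_2)}{(2p_1^2+p_2^2)^2}\Bigr|\le\frac C{\sqrt\alpha}.
\]
The fraction is $2/9$ for $k=1$ and $24/121$ for $k=2$. For large $\alpha$ we conclude that
\begin{equation}\label{norms}
|\nu_2|^2-|\nu_1|^2\ge\frac1{50\delta},\qquad 1-|\nu_1|^2\ge\frac1{5\delta}.
\end{equation}

\emph{Step 5: conclusion.} For $i\in\mathcal U_J$, \eqref{pole}, \eqref{nuplus} and \eqref{norms} give
\[
|z_i-\nu_2|^2-|z_i-\nu_1|^2\ge\frac1\delta\Bigl(\frac1{50}-\frac C{\sqrt\alpha}-\varsigma\Bigr)>0 .
\]
These nodes lie in $\cC_2$ but do not receive label $2$. This proves (a).

For (b), start from an exact minimizer. Move the last coordinate of $\nu_1$ by $\gamma'\delta^{-1/2}$ in the direction of the common sign of $z^+$ on $\mathcal U_{J+1}$, where $\gamma'=\min\{1,\sqrt{(\gamma-1)/5}\}$. With the old labels, the cost rises by $\gamma'^2/\delta$ per node of cluster $1$. By \eqref{norms}, the new centers are $\gamma$-approximate. For $i\in\mathcal U_{J+1}$ and the new centers, \eqref{pole} gives
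\[
|z_i-\nu_2|^2-|z_i-\nu_1|^2\ge(2\gamma'-\varsigma)\delta^{-1/2}>0 .
\]
So all nodes of $\mathcal U_{J+1}$ are misclustered. \qed

\end{document}
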